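# On the worst-case minimal penalty for logistic regression with highly correlated design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider possibly misspecified logistic regression with fixed design and a target of $\ell_1$ norm at most one. The base functions are bounded and have $\epsilon$-covering number $O(\epsilon^{2-2/s})$, where $0<s<1$. For a penalty of order $n^{-1/(2-s)}\|\theta\|_1^q$ with $q=2(1-s)/(2-s)$, a rate of convergence was stated by van de Geer (2007). We show that this estimator can be inconsistent, for every $s$. Among $0<q\le1$, a large multiple of the penalty is uniformly consistent if and only if $q\ge 2/((2-s)(1+s))$. For the ordinary Lasso, the smallest uniformly consistent smoothing parameter has order $n^{-(1+s)/2}$. The upper bounds rest on splitting a Gaussian vector into a part with small sup norm and a part with low discrepancy.

## 1. Introduction

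We ask how weak a penalty on the $\ell_1$ norm may be when the loss is convex and Lipschitz and the base functions are highly correlated. An example gives a lower bound. A new increment bound for the empirical process shows that, for logistic loss, the example is the worst one up to constants.

The question comes from van de Geer [19], who proposed to exploit high correlations by penalizing with a concave power of the $\ell_1$ norm. For least squares, the effect of correlations on the smoothing parameter has since been studied in [21], [9] and [8]. Minimal penalties in Gaussian models are treated in [6] and [5]. For Lipschitz losses, [1] gives oracle inequalities for norm penalties under a Bernstein condition, and [20] treats logistic regression with a total variation penalty. None of these works determines how far the penalty can be lowered in the setting of [19].

The answer differs from the one for least squares, because a Lipschitz loss has little curvature far from the target. The empirical risk can be small at a function that takes very large values at a few design points, and a concave penalty may charge too little for such a function. In particular, Theorem 3.1 and Corollary 3.1 of [19] do not hold as stated.

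We adopt the framework of [19]. The covariates $x_1,\dots,x_n$ are fixed and the responses $Y_1,\dots,Y_n$ are independent. A function of the covariate is identified with its vector of $n$ values. We write $Q_nf$ for the average of these values, and set $\langle f,f'\rangle_n:=Q_n(ff')$ and $\|f\|_n^2:=Q_nf^2$. Given base functions $\Psi=\{\psi_j\}_{j=1}^m$, put
$$f_\theta:=\sum_{j=1}^m\theta_j\psi_j,\qquad I(\theta):=\sum_{j=1}^m|\theta_j| .$$
The loss is $\gamma_\theta(x,y):=\gamma(f_\theta(x),y)$. Averaging over the sample is denoted by $P_n$, and $P:=\mathbf EP_n$. The target $\theta^*$ minimizes the risk over a convex set $\Theta\subset\mathbf R^m$, so that the excess risk
$$\mathcal E(\theta):=P(\gamma_\theta-\gamma_{\theta^*})$$
is non-negative on $\Theta$. We write $f^*:=f_{\theta^*}$. As in [19], the model need not be well specified. For a non-decreasing function $\mathrm{pen}\ge0$, the estimator is any
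$$\hat\theta\in\arg\min_{\theta\in\Theta}\big\{P_n\gamma_\theta+\mathrm{pen}(I(\theta))\big\}.\tag{1}$$

Fix $0<s<1$, and let
$$V:=\frac2s-2,\qquad q_0:=\frac{2(1-s)}{2-s},\qquad r_n:=n^{-\frac1{2-s}},\qquad \mu_n:=n^{-\frac{1+s}2}.$$
Up to constants and logarithms, the penalty of [19] is $r_nt^{q_0}$. We shall see that it has to be replaced by
$$\Gamma_n(t):=r_nt^{q_0}+\mu_nt ,\tag{2}$$
which for logistic loss may be truncated at a constant.

We use four assumptions. The first three are those of [19], with the Lipschitz property imposed on all of $\mathbf R$.

**Assumption L.** For each $y$, the function $\gamma(\cdot,y)$ is convex and 1-Lipschitz.

**Assumption A.** Each base function has $\|\psi_j\|_\infty\le1$.

**Assumption B.** For $0<\epsilon\le1$, the set $\Psi$ is covered by at most $A\epsilon^{-V}$ closed $\|\cdot\|_n$-balls of radius $\epsilon$.

For the fourth, let $h$ be Huber's function: $h(u)=u^2/2$ for $|u|\le1$, and $h(u)=|u|-1/2$ otherwise.

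**Assumption H.** For some $\kappa>0$ and all $\theta\in\Theta$, we have $\mathcal E(\theta)\ge\kappa\,Q_nh(f_\theta-f^*)$.

Since
$$u^2\le2t\,h(u)\qquad\text{for } |u|\le t,\ t\ge1,\tag{3}$$
Assumption H implies the margin condition of [19] (Assumption M there). Our main case is the logistic loss $\gamma(z,y)=\Lambda(z)-yz$, where $\Lambda(z):=\log(1+e^z)$ and $y\in\{0,1\}$. It satisfies Assumption H whenever $f^*$ is bounded (Lemma 4.1).

Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $s$, $A$ and $\kappa$ and may change from line to line. We do not seek explicit constants, and, unlike [19], we do use chaining.

Section 2 contains the increment bounds. Section 3 contains the example, the matching upper bound, and the consequences for power penalties and the Lasso. The proofs are in Section 4.

## 2. Increments of the empirical process over $L_1$ balls and Huber balls

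Let $g$ be a standard Gaussian vector in $\mathbf R^n$, and let $\varepsilon$ be a vector of independent random signs. The entropy bound for convex hulls, which goes back to [3], gives (see (4) in [19])
$$\mathbf E\sup_{I(\theta)\le1,\ \|f_\theta\|_n\le\epsilon}|\langle\varepsilon,f_\theta\rangle_n|\le C\epsilon^s/\sqrt n .\tag{4}$$
Far from the target, Assumption H controls only an $L_1$ distance, and (4) is not sharp enough. We use the following decomposition instead.

**Theorem 2.1.** *Suppose A and B. There is a constant $C_0=C_0(s,A)$ such that for each $0<\epsilon\le1$ we can write $g=w+z$, where $w$ and $z$ are continuous functions of $g$ and*
$$\|w\|_\infty\le\frac{C_0\epsilon^{-1/s}}{\sqrt n},\qquad \mathbf E\|w\|_n^2\le\frac{C_0\epsilon^{-V}}{n},\qquad \mathbf E\max_j|\langle z,\psi_j\rangle_n|\le\frac{C_0\epsilon}{\sqrt n}.$$

The last two bounds together are a dual form of (4). What is new is that the first holds at the same time, without a logarithmic factor.

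The proof uses the pigeonhole method of discrepancy theory ([4], [18]), combined with chaining as in [13] and [14]. Projections of Gaussian vectors onto convex sets were used in discrepancy theory in [16], and our repeated truncation resembles that of [11]. A related result in [17] shows that a random sample acquires low discrepancy after few of its points are moved. Here all coordinates may move, each by a bounded amount.

**Corollary 2.1.** *Under A and B, for $0<\delta\le1$,*
$$\mathbf E\sup_{I(\theta)\le1,\ Q_n|f_\theta|\le\delta}|\langle\varepsilon,f_\theta\rangle_n|\le C\delta^{\frac s{1+s}}/\sqrt n .$$
*For each $\mu_n\le\delta\le1$ there is a design with $m\le n$, satisfying A and B with $A=1$, for which the left side is at least $c\,\delta^{s/(1+s)}/\sqrt n$.*

**Remark.** Inserting $\|f\|_n^2\le\|f\|_\infty Q_n|f|$ in (4) gives the weaker exponent $s/2$. The resulting bound equals $\delta$ when $\delta$ is of order $r_n$. For Corollary 2.1, the corresponding order is $\mu_n$.

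For the estimator we need the following version. Define
$$\mathbf Z_{\delta,t}:=\sup\big\{|(P_n-P)(\gamma_\theta-\gamma_{\theta^*})|:\ \theta\in\Theta,\ \mathcal E(\theta)\le\delta,\ I(\theta-\theta^*)\le t\big\}.$$

**Lemma 2.1.** *Suppose L, A, B and H. There is a constant $C_1=C_1(s,A,\kappa)\ge1$ such that for $n\ge n_0$, $t\ge1$ and $\delta\ge C_1\Gamma_n(t)$,*
$$\mathbf P\big(\mathbf Z_{\delta,t}>\delta/2\big)\le\exp\Big[-\frac{\kappa n\delta}{256\,t}\Big].$$

## 3. Lower and upper bounds for the estimator

The penalty has to offset the gain in empirical risk from leaving the target. Define
$$D(\theta):=P_n(\gamma_{\theta^*}-\gamma_\theta),\qquad G(t):=\sup\{D(\theta):\ \theta\in\Theta,\ I(\theta-\theta^*)\le t\}.$$
By (1), a bound $I(\hat\theta-\theta^*)\le M$ is possible only if $\mathrm{pen}(t+I(\theta^*))\ge G(t)-G(M)$ for all $t$. In this sense $G$ is the minimal penalty.

Let $\mathcal M_n$ be the class of models with logistic loss, $\Theta=\mathbf R^m$ and $m\le n$ that satisfy Assumptions A and B with $A=3$ and have a target with $I(\theta^*)\le1$. The success probabilities are otherwise arbitrary. All these models satisfy Assumption H with $\kappa=e^{-2}/4$.

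**Theorem 3.1.** *For $n\ge n_0$ and all $t\ge1$,*
$$c\min\{1,\Gamma_n(t)\}\le\sup_{\mathcal M_n}\mathbf EG(t)\le C\min\{1,\Gamma_n(t)\}.$$

The linear term of $\Gamma_n$ dominates for $t\ge n^{(1-s)/2}$. The next theorem shows what happens if it is neglected.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ and, for each $n\ge n_0$, a model in $\mathcal M_n$ with the following properties. Its base functions are linearly independent, $m\ge\sqrt n$, and $I(\theta^*)=1$. For any non-decreasing $\mathrm{pen}\ge0$, let $F$ be the event that every solution of (1) has*
$$\mathcal E(\hat\theta)\ge c_0\quad\text{and}\quad\|f_{\hat\theta}-f^*\|_n\ge c_0\,n^{\min\{s/2,\,1/4\}}.$$

*(a) If $\mathrm{pen}(6/\mu_n)\le1/64$, then $\mathbf P(F)\ge1-\exp[-cn^{1-s}]$.*

*(b) If $\mathrm{pen}(t+1)\le1/64$ for some $4n^s\le t\le n$, then $\mathbf P(F)\ge\exp[-4n/t]$.*

The misspecification in this model is an omitted intercept. On half of the sample, the responses are i.i.d. with success probability $3/4$ and the base functions are centered. One can imitate the missing intercept by making the fit very negative at a few points where $Y_i=0$.

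**Remark.** This model meets the hypotheses of Theorem 3.1 in [19]. Assumptions L, M, A and B hold, and the quantities $M_n$ and $\sigma_n$ there are constants. The quantity $\lambda_{n,0}$ there may be taken of order $n^{-1/2}$ or $(\log n/n)^{1/2}$. Condition (7) of [19] then holds for large $n$, because $I(\theta^*)=1$ and $m\ge\sqrt n$. The penalty of [19], evaluated at $6/\mu_n$, is
$$O\big(r_n\mu_n^{-q_0}\log n\big)=O\big(n^{-s^2/(2-s)}\log n\big)\to0 .$$
So $\|f_{\hat\theta}-f^*\|_n\to\infty$ in probability, whereas that theorem asserts convergence to zero. Its proof applies a convexity argument to the penalized risk, but $I^{q_0}$ is not convex. The example does not affect the increment bounds of [19].

We now turn to upper bounds. Call a penalty *regular* if $\mathrm{pen}(0)=0$, the ratio $\mathrm{pen}(t)/t^{q_0}$ is non-decreasing, and the ratio $\mathrm{pen}(t)/t$ is non-increasing. The powers $t^q$ with $q_0\le q\le1$ are regular, and so are their positive linear combinations.

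**Theorem 3.3.** *Suppose L, A, B and H, and let $n\ge n_0$ and $K:=4C_1$. Let $M\ge\max\{1,I(\theta^*)\}$ and $\mu\ge K\mu_n$. Let $\bar G\in(0,\infty]$ be a non-random bound for $\sup_tG(t)$. Assume that $\mathrm{pen}$ is regular and that*
$$\mathrm{pen}(M)\ge Kr_nM^{q_0},\qquad \mathrm{pen}(t)\ge\min\{\mu t,2\bar G\}\ \text{ for all }t\ge M .$$
*Then, with probability at least $1-\exp[-cn\mu]$, every solution of (1) satisfies*
$$I(\hat\theta)\le CM,\qquad \mathcal E(\hat\theta)\le C\big(\mathrm{pen}(M)+\mu M\big),\qquad \|f_{\hat\theta}-f^*\|_n^2\le CM\,\mathcal E(\hat\theta).$$

For example, take $\mathrm{pen}=K\Gamma_n$ and $M=\max\{1,I(\theta^*)\}$. Then $\mathcal E(\hat\theta)\le C\Gamma_n(M)$ with probability at least $1-\exp[-cn^{(1-s)/2}]$. Thus, under Assumption H, the added linear term restores the adaptive excess risk $r_nM^{q_0}$ for all $M\le n^{(1-s)/2}$.

For pure powers, the critical exponent is
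$$q^*:=\frac2{(2-s)(1+s)}\in(q_0,1).$$

**Corollary 3.1.** *Let $\mathrm{pen}(t)=K'r_nt^q$, with $K'>0$ and $0<q\le1$ fixed.*

*(a) If $q<q^*$, then $\mathbf P(F)\to1$ in the model of Theorem 3.2.*

*(b) Let $q\ge q^*$ and $K'\ge K$, and put $\beta:=1-1/(q(2-s))$. Then for $n\ge n_0$,*
$$\exp[-Cn^\beta]\le\sup_{\mathcal M_n}\mathbf P\big(\mathcal E(\hat\theta)>Cr_n\big)\le\exp[-cn^\beta],$$
*where the constants depend on $s$, $q$ and $K'$.*

For $s=1/2$ we have $q_0=2/3$ and $q^*=8/9$. The confidence level stated in [19] corresponds to $\beta=(1-s)/(2-s)$. By (b), only $q=1$ attains it.

**Corollary 3.2.** *Let $\mathrm{pen}(t)=\lambda t$ and $n\ge n_0$.*

*(a) If $\lambda\le\mu_n/384$, then $\mathbf P(F)\ge1-\exp[-cn^{1-s}]$ in the model of Theorem 3.2.*

*(b) If $\lambda\ge K\mu_n$, then in each model of $\mathcal M_n$, with probability at least $1-\exp[-cn\lambda]$,*
$$\mathcal E(\hat\theta)\le C\big(\lambda+n^{-1/s}\lambda^{-V}\big).\tag{5}$$

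At $\lambda=K\mu_n$, the bound (5) is of order $n^{-s}$. Lowering $\lambda$ by a constant factor therefore makes the worst-case excess risk jump from $O(n^{-s})$ to at least a constant.

For least squares in a linear model, a bound of the form (5) holds for all $\lambda>0$ ([21], Theorem 4.1), and there is no such jump at $\mu_n$. For logistic loss with a total variation penalty, where $s=1/2$, Theorem 3.1 of [20] requires $\lambda$ to be at least of order $n^{-2/3}$. For this value of $s$, the bound (5) reaches down to $n^{-3/4}$ for every design in the class.

**Remark.** Theorem 3.2 is a worst-case statement, and makes no claim about well-specified logistic models. For median regression, however, concave powers fail even in a well-specified model with the total variation penalty.

Let $\gamma(z,y)=|y-z|$, $x_i=i$ and $\psi_j(x)=1\{x\ge j\}$ for $j\le n$. Let $\mathrm{pen}(t)=\lambda t^q$ with $0<\lambda\le1$ and $0<q<1$. Take $Y_i=1+\xi_i$, where the $\xi_i$ are i.i.d. with density $\frac\alpha2(1+|x|)^{-1-\alpha}$ and $\alpha=(1-q)/3$. Assumptions L, A, B and H hold with $s=1/2$.

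With probability tending to one, $R:=\max_i|\xi_i|\ge n^{2/(1-q)}$. Fitting that one observation exactly gains $R/n$, and the penalty of this fit is at most $(1+2R)^q=o(R/n)$. Hence $\|f_{\hat\theta}-f^*\|_n\ge D(\hat\theta)\ge R/(2n)\to\infty$. So the linear growth that Theorem 3.3 requires when $\bar G=\infty$ cannot be replaced by a smaller power.

## 4. Proofs

We write $|x|$ and $x\cdot y$ for the unnormalized Euclidean norm and inner product. The notation $\|\cdot\|_{L_r}$ refers to moments of random variables.

### 4.1. Preliminaries

**Theorem 4.1** (Gaussian inequalities; [10], Chapter 1, and [15], Theorem 2.2). *Let $\varphi:\mathbf R^n\to\mathbf R$ be Lipschitz. For $r\ge1$,*
$$\|\varphi(g)-\mathbf E\varphi(g)\|_{L_r}\le\frac\pi2\|g_1\|_{L_r}\,\big\||\nabla\varphi(g)|\big\|_{L_r}.\tag{6}$$
*If $\varphi$ is 1-Lipschitz, then $\mathbf P(\varphi(g)\le\mathbf E\varphi(g)-x)\le e^{-x^2/2}$ for $x\ge0$.*

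**Theorem 4.2** (Concentration; [12]). *Let $Z_1,\dots,Z_n$ be independent, and let $\mathcal F$ be a separable class of functions with $a_{i,f}\le f(Z_i)\le b_{i,f}$. Put $L^2:=\sup_f n^{-1}\sum_i(b_{i,f}-a_{i,f})^2$ and $\mathbf Z:=\sup_f|n^{-1}\sum_i(f(Z_i)-\mathbf Ef(Z_i))|$. Then $\mathbf P(\mathbf Z\ge\mathbf{EZ}+x)\le\exp[-nx^2/(2L^2)]$ for $x>0$.*

We also use symmetrization and contraction, each of which costs a factor 2, and the comparison of Rademacher with Gaussian averages, which costs $\sqrt{\pi/2}$. See [10], Chapters 4 and 6.

The next lemma is standard; compare [2].

**Lemma 4.1.** *For logistic loss with $\|f^*\|_\infty\le B$, Assumption H holds with $\kappa=e^{-B-1}/4$.*

*Proof.* Put $u=f_\theta-f^*$. The derivative of the risk at $\theta^*$ in the direction $\theta-\theta^*$ is non-negative. Hence
$$\mathcal E(\theta)\ge Q_n\big[\Lambda(f^*+u)-\Lambda(f^*)-\Lambda'(f^*)u\big].$$
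Since $\Lambda''(z)\ge e^{-|z|}/4$, we have $\Lambda''(f^*(x_i)+v)\ge\kappa1\{|v|<1\}=\kappa h''(v)$ for almost all $v$. Integrate twice. □

### 4.2. Proofs of the results in Section 2

Put $p:=\lceil2V+6\rceil$ and $c_*:=\frac\pi2\|g_1\|_{L_{2p}}$. For $\Delta>0$, define the closed, convex and symmetric set
$$\mathcal K_\Delta:=\{z\in\mathbf R^n:\ |z\cdot\psi|\le\Delta\text{ for all }\psi\in\Psi\}.$$

**Lemma 4.2.** *Suppose B. Let $\Phi:\mathbf R^n\to\mathbf R^n$ be odd and 1-Lipschitz, and let $0<\rho\le\sqrt n$. Assume that $\|\Phi(g)\cdot\psi\|_{L_{2p}}\le c_*\rho$ for all $\psi\in\Psi$. Then, with $C_2=C_2(s,A)$, for all $\Delta>0$,*
$$\big\|\operatorname{dist}(\Phi(g),\mathcal K_\Delta)\big\|_{L_{2p}}^2\le C_2\Big\{1+\Big(\frac{\sqrt n}\rho\Big)^V\Big(\frac\rho\Delta\Big)^p\Big\}.$$

*Proof.* For each $l\ge0$, Assumption B gives a set $\Psi_l\subset\Psi$ with at most $A(2^l\sqrt n/\rho)^V$ elements, such that every $\psi\in\Psi$ is within Euclidean distance $2^{1-l}\rho$ of $\Psi_l$. Since $\Psi$ is finite, $\Psi_{l_0}=\Psi$ for some $l_0$.

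Let $\mathcal A_0:=\Psi_0$. For $1\le l\le l_0$, let $\mathcal A_l$ consist of the differences between each element of $\Psi_l$ and one nearest element of $\Psi_{l-1}$. Every $\psi\in\Psi$ is then a sum of one element from each $\mathcal A_l$. As $\Phi$ is odd, $\mathbf E\Phi(g)=0$. By the hypothesis for $l=0$, and by (6) for $l\ge1$,
$$\|\Phi(g)\cdot a\|_{L_{2p}}\le4c_*2^{-l}\rho,\qquad a\in\mathcal A_l.\tag{7}$$

Put $d_l:=2^{-l/2}\Delta/4$, so that $\sum_ld_l\le\Delta$. Let $R_{l,a}(x)$ be the integer nearest to $\Phi(x)\cdot a/d_l$, with ties rounded up. Let $R(x)$ be the vector of all these integers. Then
$$R(x)=R(y)\quad\Longrightarrow\quad\Phi(x)-\Phi(y)\in\mathcal K_\Delta.\tag{8}$$

We bound the Shannon entropy $\mathsf H$ of $R(g)$. On the non-negative integers, the geometric law has the largest entropy for a given mean. So an integer-valued variable $N$ with $\mathbf E|N|=\nu$ has entropy at most
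$$\log(1+\nu)+\nu\log(1+1/\nu)+\min\{1,\nu\}\log2\le3\sqrt\nu ,$$
where the third term accounts for the sign. The integer nearest to a real number $v$ has modulus at most $|2v|^{2p}$. By subadditivity of entropy, (7), and $p>2V$,
$$\mathsf H\le\sum_{l\ge0}A\Big(\frac{2^l\sqrt n}\rho\Big)^V\,3\Big(\frac{32c_*2^{-l/2}\rho}\Delta\Big)^p\le C\Big(\frac{\sqrt n}\rho\Big)^V\Big(\frac\rho\Delta\Big)^p.$$

Some level set $E$ of $R$ has $\mathbf P(g\in E)\ge e^{-\mathsf H}$. The function $\operatorname{dist}(\cdot,E)$ is 1-Lipschitz and vanishes on $E$. The second part of Theorem 4.1 therefore gives $\mathbf E\operatorname{dist}(g,E)\le\sqrt{2\mathsf H}$.

Let $g'$ be an independent copy of $g$. By (8) and the Lipschitz property of $\Phi$,
$$\operatorname{dist}(\Phi(g)-\Phi(g'),\mathcal K_\Delta)\le\operatorname{dist}(g,E)+\operatorname{dist}(g',E).$$
The distance to $\mathcal K_\Delta$ is a convex function, and $\mathbf E\Phi(g')=0$. Jensen's inequality thus yields $\mathbf E\operatorname{dist}(\Phi(g),\mathcal K_\Delta)\le2\sqrt{2\mathsf H}$. By (6), the $L_{2p}$ norm exceeds the mean by at most $c_*$. □

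*Proof of Theorem 2.1.* Put $\Delta:=\epsilon\sqrt n$, $k:=\epsilon^{-V}\ge1$ and $J:=\lfloor\log_{64}k\rfloor$. With a constant $C_3=C_3(s,A)$ fixed below, let
$$\Delta_j:=2^{-j}\Delta,\qquad\rho_j:=4^{-j}\Delta,\qquad\tau_j:=2^{-j}\cdot4C_3\sqrt k/\Delta .$$
Starting from $\Phi_0(x):=x$, define for $j=0,\dots,J$:

- $z_j(x)$, the nearest point to $\Phi_j(x)$ in $\mathcal K_{\Delta_j}$;
- $y_j(x):=\Phi_j(x)-z_j(x)$;
- $w_j(x)$, obtained by clipping each coordinate of $y_j(x)$ to $[-\tau_j,\tau_j]$;
- $\Phi_{j+1}(x):=y_j(x)-w_j(x)$.

The identity minus the projection onto a closed convex symmetric set is odd and 1-Lipschitz. Clipping is the projection onto a cube. Hence all $y_j$ and $\Phi_j$ are odd and 1-Lipschitz. We claim that
$$\big\||y_j(g)|\big\|_{L_{2p}}\le C_3\sqrt k\,8^{-j},\qquad0\le j\le J.\tag{9}$$

For $j=0$ we first remove the span of a net, as in [7] and [8]. Let $\Pi$ be the orthogonal projection onto the span of the centers of an $\epsilon$-covering of $\Psi$. Its rank is at most $Ak$, and $|\psi-\Pi\psi|\le\Delta$ for all $\psi\in\Psi$. So Lemma 4.2 applies to $\Phi(x)=x-\Pi x$ with $\rho=\Delta$. Moreover,
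$$|y_0(g)|=\operatorname{dist}(g,\mathcal K_\Delta)\le|\Pi g|+\operatorname{dist}(g-\Pi g,\mathcal K_\Delta).$$
The $L_{2p}$ norm of the right side is at most $\sqrt{Ak}+c_*+\sqrt{2C_2k}$. This gives (9) for $j=0$, with $C_3:=\sqrt A+c_*+\sqrt{2C_2}$.

Suppose that (9) holds for some $j<J$. The vector $\Phi_{j+1}(x)$ is supported on
$$S(x):=\{i:\ |y_{j,i}(x)|\ge\tau_j\},$$
which has at most $|y_j(x)|^2/\tau_j^2$ elements. By continuity, the coordinates of $\Phi_{j+1}$ outside $S(x)$ vanish on a neighborhood of $x$. On that neighborhood, $\Phi_{j+1}\cdot\psi=\Phi_{j+1}\cdot(\psi1_{S(x)})$. By Assumption A, wherever the gradient exists,
$$|\nabla(\Phi_{j+1}\cdot\psi)(x)|\le|\psi1_{S(x)}|\le|y_j(x)|/\tau_j .$$
Now (6) and (9) give
$$\|\Phi_{j+1}(g)\cdot\psi\|_{L_{2p}}\le c_*C_3\sqrt k\,8^{-j}/\tau_j=c_*\rho_{j+1}.$$
We may therefore apply Lemma 4.2 to $\Phi_{j+1}$, with $\rho_{j+1}$ and $\Delta_{j+1}$. Since $p\ge2V+6$ and $64^{j+1}\le k$,
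$$\big\||y_{j+1}(g)|\big\|_{L_{2p}}^2\le C_2\big\{1+k\,2^{(j+1)(2V-p)}\big\}\le2C_2k\,64^{-(j+1)}.$$
This proves (9).

Set
$$w:=\sum_{j=0}^Jw_j(g),\qquad z:=\sum_{j=0}^Jz_j(g)+\Phi_{J+1}(g).$$
Then $g=w+z$. As $1+V/2=1/s$, we have $\|w\|_\infty\le2\tau_0=8C_3\epsilon^{-1/s}/\sqrt n$. As $|w_j|\le|y_j|$, inequality (9) gives $\mathbf E|w|^2\le2C_3^2k$.

Finally, $(|v|-\tau)_+\le v^2/\tau$ for real $v$. So the $\ell_1$ norm of $\Phi_{J+1}(g)$ is at most $|y_J(g)|^2/\tau_J$. By Assumption A and $\sqrt k<8^{J+1}$,
$$\mathbf E\max_{\psi\in\Psi}|z\cdot\psi|\le2\Delta+\frac{C_3^2k\,64^{-J}}{\tau_J}=2\Delta+\frac{C_3}4\Delta\sqrt k\,32^{-J}\le(2+2C_3)\Delta .$$
Dividing by $n$ completes the proof. □

The lower bounds use the Sylvester–Hadamard matrix $W_k$, where $k$ is a power of two. Its entries are $\pm1$, its columns are orthogonal, and its first row and first column consist of ones.

For $k\le n^{1-s}$, put $b:=\lfloor nk^{-1/(1-s)}\rfloor\ge1$. Repeat each row of $W_k$ exactly $b$ times, and append $n-kb$ zero rows. Let $\Psi^{(k)}$ be the set of columns of this matrix. They are orthogonal, and
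$$\tfrac12k^{-2/V}\le\|\psi_j\|_n^2=\frac{kb}n\le k^{-2/V},\qquad\mathbf E|\langle\varepsilon,\psi_j\rangle_n|\ge\frac{\sqrt{kb/3}}n,\tag{10}$$
the last by Khintchine's inequality.

A set of at most $k$ functions of norm at most $k^{-1/V}$ satisfies Assumption B with $A=1$. Indeed, one ball suffices if $\epsilon\ge k^{-1/V}$, and otherwise $k\le\epsilon^{-V}$. In particular, this applies to $\Psi^{(k)}$.

*Proof of Corollary 2.1.* For the $\theta$ in question,
$$|\langle g,f_\theta\rangle_n|\le\delta\|w\|_\infty+\max_j|\langle z,\psi_j\rangle_n|.$$
Take $\epsilon=\delta^{s/(1+s)}$ in Theorem 2.1, and compare Rademacher with Gaussian averages. This gives the upper bound.

If $\delta\ge\mu_n$, then $\epsilon^{-V}\le n^{1-s}$. Let $k$ be the largest power of two not exceeding $\epsilon^{-V}$, and use $\Psi^{(k)}$. Put $a:=2^{-1/2-2/V}$ and $\theta_j:=(a/k)\operatorname{sign}\langle\varepsilon,\psi_j\rangle_n$. Then $I(\theta)\le1$, and by (10),
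$$Q_n|f_\theta|\le\sqrt{kb/n}\,\|f_\theta\|_n\le ak^{-1/2-2/V}\le\epsilon^{V/2+2}=\delta .$$
Again by (10), $\mathbf E\langle\varepsilon,f_\theta\rangle_n\ge ak^{-1/V}/\sqrt{6n}\ge a\epsilon/\sqrt{6n}$. □

*Proof of Lemma 2.1.* Let $\mathcal U$ be the set of functions $u=f_\theta-f^*$ that occur in $\mathbf Z_{\delta,t}$. They satisfy $Q_nh(u)\le\delta/\kappa$ and $\|u\|_\infty\le t$. Symmetrization, contraction and Gaussian comparison give
$$\mathbf{EZ}_{\delta,t}\le6\,\mathbf E\sup_{u\in\mathcal U}|\langle g,u\rangle_n|.$$

Put $\eta:=\kappa/48$, and apply Theorem 2.1 with
$$\epsilon:=\max\Big\{\Big(\frac{C_0}{\eta\sqrt n}\Big)^s,\ (t\sqrt n)^{-1/(V+1)}\Big\},$$
which is at most 1 for $n\ge n_0$. Then $\|w\|_\infty\le\eta$. For $|x|\le\eta$ and all real $y$, convex conjugacy gives $|xy|\le\eta h(y)+x^2/(2\eta)$. Therefore
$$\mathbf{EZ}_{\delta,t}\le6\Big\{\frac{\eta\delta}\kappa+\frac{C_0\epsilon^{-V}}{2\eta n}+\frac{C_0t\epsilon}{\sqrt n}\Big\}\le\frac\delta8+C\Gamma_n(t).$$
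Here we used $q_0=V/(V+1)$ and $(t\sqrt n)^{q_0}/n=r_nt^{q_0}$. For $C_1$ large enough, the right side is at most $\delta/4$.

By Assumption L and (3), Theorem 4.2 applies with $L^2\le4\sup_{\mathcal U}\|u\|_n^2\le8t\delta/\kappa$. Take $x=\delta/4$ there. □

### 4.3. Proofs of the results in Section 3

We use a convexity argument as in [19], but apply it only to the unpenalized risk.

**Lemma 4.3.** *Suppose L. The ratio $G(t)/t$ is non-increasing. If $\mathbf Z_{\delta,t}\le\delta/2$, then $G(t)\le\delta/2$, and $D(\theta)\le-\delta/2$ for every $\theta\in\Theta$ with $I(\theta-\theta^*)\le t$ and $\mathcal E(\theta)>\delta$.*

*Proof.* For $0<\alpha\le1$, let $\theta_\alpha:=\theta^*+\alpha(\theta-\theta^*)$. The function $D$ is concave and $D(\theta^*)=0$, so $D(\theta_\alpha)\ge\alpha D(\theta)$. This gives the first claim.

Now let $\mathbf Z_{\delta,t}\le\delta/2$ and $I(\theta-\theta^*)\le t$. If $\mathcal E(\theta)\le\delta$, then $D(\theta)\le\delta/2-\mathcal E(\theta)\le\delta/2$. If $\mathcal E(\theta)>\delta$, choose $\alpha$ with $\mathcal E(\theta_\alpha)=\delta$. Then $\alpha D(\theta)\le D(\theta_\alpha)\le-\delta/2$. □

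*Proof of Theorem 3.2.*

*The model.* Let $k$ be the largest power of two not exceeding $n^{1-s}$, and let $m:=\max\{k+1,\lceil\sqrt n\rceil\}$. Note that $m\le2n^{\max\{1-s,1/2\}}=o(n)$. Split the sample into a set $T$ of $n_1:=\lceil n/2\rceil$ points and its complement $U$. Choose $S\subset T$ with $k$ points, and $U_0\subset U$ with $m-k-1$ points.

Let $\phi_1,\dots,\phi_k$ be the columns of $W_k$, placed on $S$ and extended by zero. Center them on $T$, which affects only the first:
$$\psi_1:=1_S-\frac k{n_1}1_T,\qquad\psi_j:=\phi_j\quad(2\le j\le k).$$
Let $\psi_{k+1}:=1_U$. The remaining base functions are $n^{-1/V}1_{\{i\}}$ for $i\in U_0$; their only purpose is to ensure $m\ge\sqrt n$.

For large $n$, these functions are linearly independent. They satisfy Assumption A. The first $k$ have norm at most $\sqrt{k/n}\le k^{-1/V}$, and those indexed by $U_0$ have norm at most $n^{-1/V}$. By the observation after (10), Assumption B holds with $A=3$.

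Let $\mathbf EY_i=3/4$ on $T$ and $\mathbf EY_i=\Lambda'(1)$ on $U$. Let $\theta^*$ be the $(k+1)$th unit vector, so that $f^*=1_U$. Then
$$\mathbf EY-\Lambda'(f^*)=\tfrac141_T\quad\text{is orthogonal to every }\psi_j.\tag{11}$$
Hence $\theta^*$ is the target. It is unique by strict convexity.

*A likely event.* Put $\xi:=Y-\mathbf EY$. Let $\Omega$ be the event that $|\sum_{i\in E}\xi_i|\le\sqrt{m\,\#E}$ for both $E=T\setminus S$ and $E=U\setminus U_0$. It is independent of the responses on $S$. By Hoeffding's inequality, $\mathbf P(\Omega)\ge1-4e^{-2m}$.

On $\Omega$, the average $\bar Y_T$ of the responses on $T$ is at least $7/10$ for $n\ge n_0$. Each $f_\theta$ is constant on $T\setminus S$ and on $U\setminus U_0$, and only $m-1$ points lie outside these two sets. So convexity of $\Lambda$, (11) and the Cauchy–Schwarz inequality give, on $\Omega$ and for all $\theta$,
$$D(\theta)\le\langle\xi,f_\theta-f^*\rangle_n\le\sqrt{3m/n}\,\|f_\theta-f^*\|_n.\tag{12}$$

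*Imitating the intercept.* Let $S'\subset S$ be a non-empty set on which $Y_i=0$, and let $0<a\le1$. Put $u:=-(an_1/\#S')1_{S'}$, and expand $u=\sum_{j\le k}\theta_j\phi_j$. Complete $\theta$ by $\theta_j:=\theta_j^*$ for $j>k$.

The mean of $u$ on $T$ is $-a$. Hence $f_\theta=u+a$ on $T$, and $f_\theta=f^*$ on $U$. The function $\gamma(\cdot,0)$ is increasing and $u\le0$. So at each point of $T$, the loss of $f_\theta$ is at most that of the constant $a$. Using
$$\Lambda(v)\le\log2+v/2+v^2/8,\qquad v\in\mathbf R,\tag{13}$$
we obtain on $\Omega$
$$D(\theta)\ge\frac{n_1}n\Big\{\Big(\bar Y_T-\frac12\Big)a-\frac{a^2}8\Big\}\ge\frac a{32}.\tag{14}$$

*Consequence for the estimator.* Suppose that $\Omega$ holds, that $a=1$, and that this $\theta$ has $\mathrm{pen}(I(\theta))\le1/64$. Then every solution of (1) has $D(\hat\theta)\ge1/64$. By (12),
$$\|f_{\hat\theta}-f^*\|_n\ge\frac1{64}\sqrt{\frac n{3m}}\ge\frac{n^{\min\{s/2,1/4\}}}{64\sqrt6}.$$
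By Assumption L, also $Q_n|f_{\hat\theta}-f^*|\ge1/64$. Lemma 4.1 and Jensen's inequality then give $\mathcal E(\hat\theta)\ge e^{-2}h(1/64)/4$. So $F$ occurs. It remains to choose $S'$ and to bound $I(\theta)$.

*Part (a).* Take $S':=\{i\in S:Y_i=0\}$. By Hoeffding's inequality, $\#S'\ge k/9$ with probability at least $1-e^{-k/26}$. In that case, since the $\phi_j$ are orthogonal with $|\phi_j|^2=k$,
$$I(\theta-\theta^*)\le\sqrt k\Big(\sum_{j\le k}\theta_j^2\Big)^{1/2}=|u|=\frac{an_1}{\sqrt{\#S'}}\le\frac{3an}{\sqrt k}\le\frac{5a}{\mu_n}.\tag{15}$$
For $a=1$ this gives $I(\theta)\le6/\mu_n$, and (a) follows.

*Part (b).* Let $k'$ be the smallest power of two with $k'\ge n/t$. Then $k'\le2n/t\le k$. Let $S'$ correspond to the first $k'$ rows of $W_k$. Since $W_k=W_{k/k'}\otimes W_{k'}$, the function $1_{S'}$ is an average of $k/k'$ of the $\phi_j$. For $a=1$ we thus have $I(\theta)\le1+n_1/k'\le1+t$. The probability that $\Omega$ holds and $Y$ vanishes on $S'$ is at least $4^{-k'}/2\ge e^{-4n/t}$. □

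*Proof of Theorem 3.1.* The logistic loss is non-negative and $\|f^*\|_\infty\le1$. So in $\mathcal M_n$,
$$G(t)\le\log(1+e)<3/2.\tag{16}$$
By Lemmas 2.1 and 4.3, $\mathbf P(G(t)>\delta/2)\le\exp[-\kappa n\delta/(256t)]$ for all $\delta\ge C_1\Gamma_n(t)$. Integration gives $\mathbf EG(t)\le C(\Gamma_n(t)+t/n)$. Since $t/n\le\mu_nt$, the upper bound follows.

For $t\ge n^{(1-s)/2}$ we have $\Gamma_n(t)\le2\mu_nt$. Use the model of Theorem 3.2 with $a=\min\{1,\mu_nt/5\}$. By (14) and (15), $G(t)\ge a/32$ with probability at least $1/2$. As $G\ge0$, this proves the lower bound in this range.

For $1\le t\le n^{(1-s)/2}$ we have $\Gamma_n(t)\le2r_nt^{q_0}$ and $(t\sqrt n)^{q_0}\le n^{1-s}$. Let $k$ be the largest power of two not exceeding $(t\sqrt n)^{q_0}$. Use the design $\Psi^{(k)}$ with $Y_i=(1+\varepsilon_i)/2$, so that $\theta^*=0$. Put
$$\theta_j:=\frac{\operatorname{sign}\langle\varepsilon,\psi_j\rangle_n}{2\sqrt{kb}}.$$
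Then $I(\theta)\le\frac12\sqrt{k/b}\le k^{1/q_0}/\sqrt n\le t$. By (13) and (10),
$$\mathbf EG(t)\ge\mathbf E\Big\{\frac12\langle\varepsilon,f_\theta\rangle_n-\frac18\|f_\theta\|_n^2\Big\}\ge\frac k{8n}-\frac k{32n}\ge\frac3{64}r_nt^{q_0}.\qquad\square$$

*Proof of Theorem 3.3.* Put $\lambda:=\mathrm{pen}(M)/M^{q_0}$ and $\omega(t):=\lambda t^{q_0}+\mu t$. Then $\omega\ge4C_1\Gamma_n$. Let $t_j:=2^jM$ and $\delta_j:=\omega(t_j)/4$. Let $J$ be the smallest $j\ge0$ with $\lambda t_j^{q_0}\le\mu t_j$.

For $j<J$ we have $\lambda t_j^{q_0-1}\ge\mu2^{(J-1-j)(1-q_0)}$. Also $n\mu\ge n^{(1-s)/2}\ge1$. By Lemma 2.1, the inequalities $\mathbf Z_{\delta_j,t_j}\le\delta_j/2$ for $j=0,\dots,J$ therefore all hold, outside an event of probability at most
$$\sum_{j=0}^J\exp\Big[-\frac{\kappa n(\mu+\lambda t_j^{q_0-1})}{1024}\Big]\le C\exp\Big[-\frac{\kappa n\mu}{1024}\Big].$$

Assume that they hold. By Lemma 4.3, $G(t_j)\le\omega(t_j)/8$ for $j\le J$. For $M\le t\le t_J$, monotonicity gives $G(t)\le\omega(2t)/8\le\omega(t)/4$. For $t\ge t_J$, Lemma 4.3 gives $G(t)\le(t/t_J)G(t_J)\le\mu t/4$. Hence, for all $t\ge M$,
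$$G(t)\le\min\{\omega(t)/4,\bar G\}\le\tfrac12\max\big\{\lambda t^{q_0},\min\{\mu t,2\bar G\}\big\}\le\tfrac12\mathrm{pen}(t).$$

A regular penalty is subadditive. Comparing $\hat\theta$ with $\theta^*$ in (1), we get
$$\mathrm{pen}(I(\hat\theta))\le\mathrm{pen}(M)+G\big(I(\hat\theta)+M\big)\le\tfrac32\mathrm{pen}(M)+\tfrac12\mathrm{pen}(I(\hat\theta)).$$
So $\mathrm{pen}(I(\hat\theta))\le3\,\mathrm{pen}(M)$. By regularity, $I(\hat\theta)\le3^{1/q_0}M$.

Next, put $\bar t:=(1+3^{1/q_0})M$ and $\bar\delta:=3\omega(\bar t)$. By Lemma 2.1, we may also assume that $\mathbf Z_{\bar\delta,\bar t}\le\bar\delta/2$, at a cost of at most $\exp[-\kappa n\mu/256]$ in probability. We have $I(\hat\theta-\theta^*)\le\bar t$ and $D(\hat\theta)\ge-\mathrm{pen}(M)>-\bar\delta/2$. Lemma 4.3 thus gives
$$\mathcal E(\hat\theta)\le\bar\delta\le C\omega(M)=C\big(\mathrm{pen}(M)+\mu M\big).$$
By (3) and Assumption H, $\|f_{\hat\theta}-f^*\|_n^2\le2\bar t\,\mathcal E(\hat\theta)/\kappa$. For $n\ge n_0$, the total exceptional probability is at most $\exp[-cn\mu]$. □

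*Proof of Corollary 3.1.* The sequence $r_n\mu_n^{-q}$ tends to zero exactly when $q<q^*$. So (a) follows from Theorem 3.2(a).

For (b), define $t_*$ by $\mathrm{pen}(t_*)=3$, and put
$$\mu:=3/t_*=3(K'r_n/3)^{1/q}.$$
By concavity, $\mathrm{pen}(t)\ge\min\{\mu t,3\}$. Since $K'\ge K\ge4$ and $q^*\le q\le1$, we have $K\mu_n\le K'r_n^{1/q}\le\mu\le Cr_n$, and $n\mu\ge n^\beta$. The upper bound now follows from Theorem 3.3 with $M=1$ and, by (16), $\bar G=3/2$.

For the lower bound, apply Theorem 3.2(b) with $t=(64K'r_n)^{-1/q}-1$. This $t$ is of order $n^{1-\beta}$, and
$$s<\frac1{2-s}\le1-\beta\le\frac{1+s}2<1.$$
So $4n^s\le t\le n$ for large $n$. □

*Proof of Corollary 3.2.* Part (a) is a special case of Theorem 3.2(a). For (b), apply Theorem 3.3 with $\mu=\lambda$ and $M=\max\{1,(Kr_n/\lambda)^{V+1}\}$, and use $r_n^{V+1}=n^{-1/s}$. □
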